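\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[A sharp mesh threshold for the control of the Burgers equation]{A sharp exponential mesh threshold for the true cost of piecewise linear optimal controls of the Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the piecewise linear discretization, on uniform meshes with $h\le\nu^2$, of a tracking problem for the steady one-dimensional Burgers equation as the viscosity $\nu$ tends to zero. The control acts on the whole interval and has bounds $\alpha<0<\beta$. We determine how fine the mesh must be for the computed globally optimal control to be nearly optimal in the exact equation. Let $\gamma=\frac16\sqrt{2|\alpha|\beta/(\beta-\alpha)}$. The condition $h\le e^{-t/\nu}$ with $t>\gamma$ suffices for every target. For every $0<t<\gamma$ and every positive Tikhonov parameter, we construct one smooth target, independent of $\nu$ and $h$, for which the computed control misses the minimal cost by a fixed amount whenever $\nu$ is small and $e^{-t/\nu}\le h\le\nu^2$. This happens although the errors in the computed control, state and optimal value all tend to zero.
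\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the following tracking problem for the steady Burgers equation with small viscosity $\nu$:
\[
\mathbf{(P)}\quad\left\{
\begin{aligned}
&\min J(y,u)=\tfrac12\norm{y-y_d}^2+\tfrac\lambda2\norm{u}^2\quad\text{subject to}\\
&-\nu y''+yy'=u\ \text{ in }(0,1),\qquad y(0)=y(1)=0,\\
&\alpha\le u\le\beta\ \text{ a.e. in }(0,1).
\end{aligned}\right.
\]
Here $\norm\cdot$ is the norm of $L^2(0,1)$, $y_d\in L^2(0,1)$, $\lambda>0$ and $\alpha<0<\beta$. We write $y(u)$ for the state and $j(u)=J(y(u),u)$ for the true cost of a control.

Merino \cite{mer} discretized the state and the control by continuous piecewise linear functions on a uniform mesh. Under the smallness condition $\norm u<\nu^2$ he obtained the order $h^2$ for the state equation. With a second-order condition he proved $\norm{\bar u_h-\bar u}=o(h)$ for the optimal controls, and $O(h^{3/2})$ if $\bar u$ is piecewise $C^2$. His analysis builds on \cite{cas,roe} and on \cite{cmr}, where the Navier--Stokes equations are treated near a nonsingular solution. In all these works the viscosity is fixed.

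We ask how far the smallness condition can be relaxed before two conclusions of this theory fail. The first is that the discrete state $y_h(u)$ is close to $y(u)$. The second is that a global discrete solution $\bar u_h$ is nearly optimal when applied to the exact equation. At fixed viscosity the latter follows from convergence of the controls. As $\nu\to0$, both conclusions turn out to be governed by the number
\begin{equation}\label{gamma}
\gamma=\frac16\sqrt{\frac{2|\alpha|\beta}{\beta-\alpha}}.
\end{equation}
For $t>\gamma$, small $\nu$ and $h\le\nu^2$, Theorems \ref{t:state} and \ref{t:upper} give, for all admissible $u$ and all targets,
\[
\norm{y(u)-y_h(u)}_\infty\le h^2e^{2t/\nu},\qquad j(\bar u_h)-\min j\le(1+\norm{y_d})\,h^2e^{2t/\nu}.
\]
Our main result, Theorem \ref{t:main}, is the matching lower bound. For $0<t<\gamma$ and $\lambda>0$ there is a fixed smooth target such that, for small $\nu$,
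\[
j(\bar u_h)-\min j\ge c>0\qquad\text{whenever }e^{-t/\nu}\le h\le\nu^2 .
\]
In this example the errors of the computed control, state and optimal value tend to zero. The exact state of $\bar u_h$, however, has its shock in the wrong place, which Theorem \ref{t:shock} identifies. If $\alpha+\beta\ne0$ and $h\le\nu^2$ is of the order of a power of $\nu$, the computed control is even worse than the zero control.

Exponential sensitivity of viscous shocks to the data is classical \cite{kk,lo}, and its numerical consequences are studied in \cite{gk}. Under the Cole--Hopf transformation it corresponds to the sensitivity of the ground state in a double well \cite{jms,sim}, and $4\gamma$ is an Agmon distance between the wells. For periodic problems, Soga \cite{sog} showed, under suitable hypotheses, that the Lax--Friedrichs scheme and vanishing viscosity can select different entropy solutions. These are the closest results we know, and the underlying mechanism is theirs. They concern prescribed data, whereas our right-hand side is chosen by the discrete optimizer. Moreover, the discretization errors at the two endpoints push the shock in opposite directions, and they cancel for every control that is odd about $1/2$. The main work is to exclude such a cancellation for a fixed target. To this end we analyze $\bar u_h$ in boundary layers of width $\nu^{2/3}$ and compute the leading term of both errors.

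Section 2 treats the state equation and its inviscid limit, and Section 3 the discrete optimality system. Section 4 contains the error estimate for the state equation and the analysis of its boundary layers. Both bounds for the control problem are proved in Section 5.

\section{The control problem}
Let $(\cdot,\cdot)$ be the scalar product of $L^2(0,1)$ and $\norm\cdot_q$ the norm of $L^q$. Put $U_{ad}=\{u\in L^2(0,1):\alpha\le u\le\beta\}$ and $M=\max\{|\alpha|,\beta\}$. For $h=1/n$ let $x_i=ih$ and $I_i=[x_{i-1},x_i]$. The space $V_h\subset H_0^1(0,1)$ is spanned by the hat functions $\phi_1,\dots,\phi_{n-1}$, and $\pi_h$ is the $L^2$-projection onto piecewise constants. As in \cite{mer}, the discrete state $y=y_h(u)\in V_h$ solves
\begin{equation}\label{state}
\nu(y',\varphi')+(yy',\varphi)=(u,\varphi)\qquad\forall\varphi\in V_h,
\end{equation}
and the discrete problem is
\[
\mathbf{(P_h)}\qquad\min j_h(u)=J(y_h(u),u),\qquad u\in U_{ad,h}=U_{ad}\cap V_h .
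\]
We include $\mathbf{(P)}$ as the case $h=0$, with $V_0=H_0^1(0,1)$, $\pi_0=I$ and $U_{ad,0}=U_{ad}$.

Throughout, $\nu$ is small and $0\le h\le\nu^2$. A sequence of such pairs $(\nu,h)$ with $\nu\to0$ is called \emph{resolved}; its index is suppressed. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha$ and $\beta$. We use the notation
\[
\eps=\nu^{2/3},\qquad\rho_z(x)=\exp\Big(-\frac1\nu\int_0^xz\Big),\qquad E^*(x)=\min\{\beta x,|\alpha|(1-x)\}.
\]
The function $E^*$ has its maximum at $x^*=|\alpha|/(\beta-\alpha)$, and $\int_0^1\sqrt{2E^*}=4\gamma$. The \emph{reflection} $f\mapsto-f(1-\cdot)$, applied to $y$, $u$ and $y_d$, turns $\mathbf{(P_h)}$ into the same problem with bounds $-\beta$ and $|\alpha|$. It does not change $\gamma$.

\subsection{The state equation}
\begin{lemma}\label{l:state}
For small $\nu$, $0\le h\le\nu^2$ and $u\in U_{ad}$, equation \eqref{state} has exactly one solution $y$. There is a primitive $E$ of $u$, called the flux of $y$, such that
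\begin{equation}\label{ric}
-\nu y'+\tfrac12y^2=E+R,\qquad R=(I-\pi_h)(\tfrac12y^2-E).
\end{equation}
Moreover,
\begin{gather}
|y|+|E|+\nu|y'|\le C,\qquad\nu\norm{y'}^2\le C,\qquad|R|\le Ch/\nu,\label{b1}\\
E\ge-C\eps,\qquad y^2\le C(E^++\eps).\label{b2}
\end{gather}
\end{lemma}
\begin{proof}
Since $(yy',y)=0$, existence follows from Brouwer's theorem and, for $h=0$, from the Galerkin method. If $F'=u$, then \eqref{state} says that $\pi_h(-\nu y'+\frac12y^2-F)$ is constant. This is \eqref{ric}.

Let $N=\norm y_\infty$. Testing with $y$ gives $\nu\norm{y'}^2\le MN$. Hence $y$ varies by at most $\sqrt{MN}$ on a cell, and $\norm R_\infty\le\sqrt MN^{3/2}+M$. We have $(E+R)\rho_{y/2}=-\nu(y\rho_{y/2})'$, which has integral zero. Thus $\min E\le\norm R_\infty$ and $E+R\le M+2\norm R_\infty$. At a point where $|y|=N>0$, one of the one-sided derivatives of $y$ is nonpositive. So \eqref{ric} yields $\frac12N^2\le3M+2\sqrt MN^{3/2}$, that is, $N\le C$. Now $\int E=\frac12\norm y^2$ bounds $E$, equation \eqref{ric} bounds $\nu y'$, and $|R|\le h\norm{yy'-u}_\infty$. This proves \eqref{b1}.

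If two solutions have difference $w$ and mean $z$, then $\nu w'-\pi_h(zw)$ is a constant $e$. For $h>0$ this reads
\[
(\nu+O(h))\,w(x_i)=(\nu+O(h))\,w(x_{i-1})+he,
\]
and for $h=0$ it reads $\nu(w\rho_z)'=e\rho_z$. In both cases $w(0)=0$ implies that $w(1)$ has the sign of $e$. Hence $e=0$ and $w=0$.

For \eqref{b2} we introduce the scaled functions
\begin{equation}\label{scale}
Y(s)=\eps^{-1/2}y(\eps s),\qquad\mathcal E(s)=\eps^{-1}E(\eps s),\qquad\mathcal R(s)=\eps^{-1}R(\eps s).
\end{equation}
They satisfy $Y'=\frac12Y^2-\mathcal E-\mathcal R$, with $|\mathcal E'|\le M$ and $|\mathcal R|\le C\nu^{1/3}\le1$. If $\mathcal E(s_0)\le-M-1-k^2/2$ with $k>0$, then $(\arctan(Y/k))'\ge k/2$ on an interval of length one, so $k\le2\pi$. Next suppose that $|Y(s_0)|>4$ and $Y(s_0)^2\ge4(\mathcal E^+(s_0)+M+1)$. Move to the right if $Y(s_0)>0$, and to the left otherwise. Within distance one of $s_0$, $|Y|$ then grows at a rate of at least $Y^2/4$. It therefore blows up or violates a boundary condition, which is impossible.
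\end{proof}

By uniqueness and compactness, $u\mapsto y_h(u)$ maps weakly convergent sequences in $U_{ad}$ to uniformly convergent ones. Hence $\mathbf{(P_h)}$ has a global solution. We denote any such solution by $(\bar y_h,\bar u_h)$, and by $(\bar y,\bar u)$ if $h=0$.

\begin{lemma}\label{l:cross}
Let $y,E,R$ be as in Lemma \ref{l:state} and let $\sigma\ge0$. If $\operatorname{ess\,inf}_{[a,b]}(E+R)>\sigma^2/2$ and $y(b)\ge\sigma$, then $y>\sigma$ on $[a,b)$.
\end{lemma}
\begin{proof}
By \eqref{ric}, $y|_{[a,b]}$ is strictly decreasing near every point where it equals $\sigma$. So if $y(x)\le\sigma$ for some $x\in[a,b)$, then $y<\sigma$ on $(x,b]$.
\end{proof}

\subsection{The inviscid limit}
For $E\ge0$ and $\zeta\in[0,1]$ let
\[
y_{E,\zeta}(x)=\sqrt{2E(x)}\,\sign(\zeta-x).
\]
The next lemma is a Dirichlet counterpart of a description known in the periodic case, cf.\ \cite{jkm}.

\begin{lemma}\label{l:limit}
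Consider a resolved sequence and controls $u\in U_{ad}$. Along a subsequence, the fluxes converge uniformly to a function $E$, $u\rightharpoonup E'$, and $y_h(u)\to y$ in $L^2$. We have $\min E=0$ and $y^2=2E$, and on each component of $\{E>0\}$ the function $y$ equals some $y_{E,\zeta}$. If $x_-$ and $x_+$ are the first and last zeros of $E$, then
\begin{equation}\label{signs}
\begin{aligned}
&y\le0\ \text{ on }(0,x_-),&\qquad&E\le\beta x\ \text{ on }[x_-,1],\\
&y\ge0\ \text{ on }(x_+,1),&&E\le|\alpha|(1-x)\ \text{ on }[0,x_+].
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The fluxes are bounded and equi-Lipschitz. By \eqref{ric} and \eqref{b1}, $y_h(u)^2\to2E$ in $L^2$, so $E\ge0$. On a compact interval in $\{E>0\}$, Lemma \ref{l:cross} shows that eventually $y_h(u)$ changes sign at most once, and only from positive to negative. A diagonal argument gives the convergence and the form of $y$. Since the states vanish at $0$ and $1$, the same lemma excludes $E>0$ on $[0,1]$ and gives the signs in \eqref{signs}. The bounds on $E$ follow from $\alpha\le E'\le\beta$.
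\end{proof}

We use the quasi-interpolant $Q_hu=\sum_{i=1}^{n-1}h^{-1}(u,\phi_i)\phi_i$, cf.\ \cite{car}, with $Q_0=I$. It is self-adjoint and maps $U_{ad}$ into $U_{ad,h}$. It is a contraction in $L^2$ by Jensen's inequality, and it converges strongly to $I$. Since $\phi_i$ is symmetric about $x_i$, comparison with the nodal interpolant gives
\begin{equation}\label{Q}
\norm{p-Q_hp}_1\le Ch^2\norm{p''}_1\qquad\forall p\in W^{2,1}(0,1)\cap H_0^1(0,1).
\end{equation}
Let $\mathcal K=\{E\in H_0^1(0,1):E\ge0,\ E'\in U_{ad}\}$. Its largest element is $E^*$.

\begin{lemma}\label{l:rec}
Let $E\in\mathcal K$ be positive on $(0,1)$ and let $\xi\in(0,1)$. For every resolved sequence there are controls $u\in U_{ad,h}$ with $u\to E'$ and $y_h(u)\to y_{E,\xi}$ in $L^2$.
\end{lemma}
\begin{proof}
For $0\le\theta<1$ put $u^{\theta}=(1-\theta)E'+\theta\beta$ and $u^{-\theta}=(1-\theta)E'+\theta\alpha$. Fix $\theta>0$. By Lemma \ref{l:limit}, the fluxes of $y_h(Q_hu^\theta)$ converge to $(1-\theta)E+\theta\beta x$. This function vanishes only at $0$, so the limit state is positive. Likewise the limit state for $u^{-\theta}$ is negative. As $\theta\to0$, the integrals of these two limits tend to $\pm\int\sqrt{2E}$, and $\int y_{E,\xi}$ lies strictly between these values. The intermediate value theorem therefore provides parameters $\theta\to0$, of either sign, with $\int y_h(Q_hu^\theta)=\int y_{E,\xi}$ eventually. Each limit of these states is some $y_{E,\zeta}$, and its integral forces $\zeta=\xi$.
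\end{proof}

\section{Optimality conditions}
We need the first-order conditions of $\mathbf{(P_h)}$ in nodal form.

\begin{lemma}\label{l:opt}
Let $\nu$ be small, $0<h\le\nu^2$, $(y,u)=(\bar y_h,\bar u_h)$ and $u_i=u(x_i)$. There is $p\in V_h$ such that $r=1+p'$ satisfies
\begin{equation}\label{adj}
(r,y\varphi-\nu\varphi')=(y_d,\varphi)\qquad\forall\varphi\in V_h .
\end{equation}
With $P_i=-h^{-1}(p,\phi_i)$ and $\hat u_i=(u_{i-1}+4u_i+u_{i+1})/6$ we have, for $0<i<n$,
\begin{equation}\label{kkt}
u_i<\beta\ \Rightarrow\ P_i\le\lambda\hat u_i,\qquad u_i>\alpha\ \Rightarrow\ P_i\ge\lambda\hat u_i .
\end{equation}
The values $r_i=r|_{I_i}$ obey $r_{i+1}=q_ir_i+f_i$, where $q_i=1+O(h/\nu)>0$ and $f_i=(y_d,\phi_i)/(\nu+O(h))$. Finally,
\begin{equation}\label{prod}
c\,\frac{\rho_y(x)}{\rho_y(x')}\le q_i\cdots q_{k-1}\le C\,\frac{\rho_y(x)}{\rho_y(x')}\qquad\text{for }x'\in I_i,\ x\in I_k,\ i\le k.
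\end{equation}
\end{lemma}
\begin{proof}
The uniqueness argument of Lemma \ref{l:state}, with $z=y$, shows that the linearized state equation is invertible. Hence $j_h'(u)v=(p+\lambda u,v)$, where $\nu(p',\varphi')-(yp',\varphi)=(y-y_d,\varphi)$ for all $\varphi\in V_h$. This is \eqref{adj}, and varying one nodal value of $u$ gives \eqref{kkt}. The choice $\varphi=\phi_i$ gives the recurrence, with
\[
q_i=\frac{\nu-\int_{I_i}y\phi_i}{\nu+\int_{I_{i+1}}y\phi_i},\qquad\log q_i=-\frac{(y,\phi_i)}\nu+O\Big(\frac{h^2}{\nu^2}\Big).
\]
The remainders add up to $O(h/\nu^2)=O(1)$, which proves \eqref{prod}.
\end{proof}

\section{Finite element approximation of the Burgers equation}
\subsection{An error estimate without smallness}
\begin{theorem}\label{t:state}
Let $t>\gamma$. There is $\nu_0=\nu_0(\alpha,\beta,t)>0$ such that for $\nu\le\nu_0$, $h\le\nu^2$, $u\in U_{ad}$ and $v\in\{u,Q_hu\}$,
\[
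\norm{y(u)-y_h(v)}_\infty\le h^2e^{2t/\nu}.
\]
\end{theorem}
\begin{proof}
Let $w=y(u)-y_h(v)$, $z=\frac12(y(u)+y_h(v))$, $\rho=\rho_z$ and
\[
D(z)=\max_{0\le x\le s\le x'\le1}\min\Big\{\int_x^sz,\ -\int_s^{x'}z\Big\}\ge0 .
\]
Then $\min\{\rho(x),\rho(x')\}\le e^{D(z)/\nu}\rho(s)$ whenever $s$ lies between $x$ and $x'$. For $g\in L^1$ let $p$ solve $-\nu p''-zp'=g$ with $p(0)=p(1)=0$. From $(p'/\rho)'=-g/(\nu\rho)$ and $\int p'=0$ we get
\[
p'(x)\int_0^1\rho=-\frac1\nu\int_0^1\!\!\int_{x'}^x\frac{\rho(x)\rho(x')}{\rho(s)}\,g(s)\,ds\,dx'.
\]
Hence $\norm{p'}_1\le2\nu^{-1}e^{D(z)/\nu}\norm g_1$ and $\norm{p''}_1\le C\nu^{-2}e^{D(z)/\nu}\norm g_1$. Let $R$ be the residual of $y_h(v)$. Subtracting the two equations \eqref{ric}, we obtain
\[
(g,w)=(p',\nu w'-zw)=(u-v,p)+(R,p'-\pi_hp').
\]
The first term is $0$ or $(u,p-Q_hp)$. So \eqref{b1} and \eqref{Q} give $\norm w_\infty\le Ch^2\nu^{-3}e^{D(z)/\nu}$.

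It remains to show that $\limsup D(z)\le2\gamma$ along every resolved sequence. Apply Lemma \ref{l:limit} to both states. Since $u-v\rightharpoonup0$ and limit fluxes have minimum zero, both fluxes have the same limit $E$. The limit $z_0$ of $z$ has the signs in \eqref{signs}, and $|z_0|\le\sqrt{2E^*}$ on $[x_-,x_+]$. The minimum in the definition of $D(z_0)$ is thus nonpositive unless $x_-<s<x_+$. In that case it is at most $\frac12\int_{x_-}^{x_+}|z_0|\le2\gamma$. As $D$ is continuous on $L^1$, the proof is complete.
\end{proof}

\subsection{Boundary layer profiles}
The leading term of the discretization error will be expressed through limits of the scaled states \eqref{scale}.

\begin{definition}
A \emph{profile} for $U\in L^\infty(0,\infty)$ is a solution of $-Y''+YY'=U$ on $(0,\infty)$ with $Y(0)=0$ such that, for some $L$,
\begin{equation}\label{prof}
Y^2+|Y'|\le L(1+s),\qquad Y(s)\ge1\ \text{ for }s\ge L.
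\end{equation}
With $\varrho(s)=\exp(-\int_0^sY)$ we put
\begin{equation}\label{kappa}
\kappa(U)=-\frac{\int_0^\infty YY''\varrho}{\int_0^\infty\varrho}=\frac{\int_0^\infty(Y'^2-Y^2Y')\varrho}{\int_0^\infty\varrho}.
\end{equation}
\end{definition}

\begin{lemma}\label{l:prof}
Each $U$ has at most one profile. Suppose that $U$ has a profile, that $\alpha\le U\le\beta$, and that $U=\beta$ on $(\ell,\infty)$. If $\ell$ is small, then
\[
\kappa(U)=\kappa_0\beta^{4/3}-(c_\beta+O(\ell))\,m,\qquad m=\int_0^\ell s\,(\beta-U(s))\,ds .
\]
Here $\kappa_0>0$ is an absolute constant and $c_\beta>0$ depends only on $\beta$. The smallness of $\ell$ and the constant in $O(\ell)$ depend only on $\alpha,\beta,L$.
\end{lemma}
\begin{proof}
Let $Y$ and $\tilde Y$ satisfy bounds of the form \eqref{prof}. With $\tilde\varrho=\exp(-\frac12\int_0^s(Y+\tilde Y))$ we have
\begin{equation}\label{diff}
(Y-\tilde Y)(s)\,\tilde\varrho(s)=\int_s^\infty\big[(-Y'+\tfrac12Y^2)-(-\tilde Y'+\tfrac12\tilde Y^2)\big]\tilde\varrho .
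\end{equation}
For two profiles of the same $U$ the bracket is constant. It vanishes, as $s=0$ shows, and so $Y=\tilde Y$.

The profile for $U\equiv\beta$ is $A=-2\psi'/\psi$, where $\psi(s)=\operatorname{Ai}(s_1+(\beta/2)^{1/3}s)$ and $s_1$ is the largest zero of $\operatorname{Ai}'$. It is smooth on a neighborhood of $[0,\infty)$, and $A\sim\sqrt{2\beta s}$ at infinity. Its weight $\varrho_A$ satisfies
\[
(A'\varrho_A)'=-\beta\varrho_A,\qquad(A''\varrho_A)'=A'^2\varrho_A .
\]
Integration from infinity gives $A'>0$ and $A''<0$. Hence $\kappa(\beta)>0$, and scaling gives $\kappa(\beta)=\kappa_0\beta^{4/3}$. Put $A_0=A'(0)>0$ and $Z=\int_0^\infty\varrho_A$.

Let $G(s)=\int_s^\infty(\beta-U)$. Then $0\le G\le C\ell$, $G=0$ beyond $\ell$, and $\int G=m\le C\ell^2$. For some number $\sigma$,
\[
-Y'+\tfrac12Y^2=-A'+\tfrac12A^2+G-\beta\sigma .
\]
Identity \eqref{diff} with $\tilde Y=A$ and $s=0$ gives $0\le\sigma\le Cm$. We may thus also take $\tilde Y=A(\cdot-\sigma)$, for which the bracket equals $G$. It follows that $V=Y-A(\cdot-\sigma)$ vanishes beyond $\ell$ and satisfies
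\[
0\le V\le Cm,\qquad V(0)=m(1+O(\ell)),\qquad|V'|\le G+Cm .
\]
In particular $\int|V'|\le Cm$ and $\int V'^2\le C\ell m$. From $V(0)=-A(-\sigma)$ we get $A_0\sigma=m(1+O(\ell))$.

Up to a constant factor, which cancels in \eqref{kappa},
\[
\varrho(s)=\varrho_A(s-\sigma)\exp\Big(\int_s^\infty V\Big)=\varrho_A(s-\sigma)(1+O(\ell m)).
\]
With this normalization, and up to errors $O(\ell m)$, the denominator in \eqref{kappa} is $Z+m/A_0$ and the second numerator is
\[
\int_{-\sigma}^\infty(A'^2-A^2A')\varrho_A+2A_0\int_0^\ell V'=\kappa(\beta)Z+A_0^2\sigma-2A_0V(0)=\kappa(\beta)Z-A_0m .
\]
This proves the claim with $c_\beta=(A_0+\kappa(\beta)/A_0)/Z$.
\end{proof}

\section{Numerical approximation of the control problem}
The upper bound follows directly from Theorem \ref{t:state}.

\begin{theorem}\label{t:upper}
Let $t>\gamma$. There is $\nu_0=\nu_0(\alpha,\beta,t)>0$ such that for $\nu\le\nu_0$, $h\le\nu^2$, $\lambda>0$ and $y_d\in L^2(0,1)$, every global solution of $\mathbf{(P_h)}$ satisfies
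\[
j(\bar u_h)-\min_{U_{ad}}j\le(1+\norm{y_d})\,h^2e^{2t/\nu}.
\]
\end{theorem}
\begin{proof}
Take $t'\in(\gamma,t)$ and $\Delta=(C+\norm{y_d})h^2e^{2t'/\nu}$. By Theorem \ref{t:state}, the bound \eqref{b1} and $\norm{Q_h\bar u}\le\norm{\bar u}$,
\[
j(\bar u_h)\le j_h(\bar u_h)+\Delta\le j_h(Q_h\bar u)+\Delta\le j(\bar u)+2\Delta.\qedhere
\]
\end{proof}

\subsection{Construction of the target}\label{s:target}
From now on we fix $\lambda>0$ and $0<t<\gamma$. By reflection we may assume $\beta\ge|\alpha|$. Then $\int_0^{x^*}\sqrt{2E^*}=4\gamma x^*\le2\gamma$, so there is $\xi\in(x^*,1)$ with
\[
\int_0^\xi\sqrt{2E^*}>2t,\qquad\int_\xi^1\sqrt{2E^*}>2t .
\]
Fix $\delta>0$ with $5\delta<\min\{x^*,\xi-x^*,1-\xi\}$. Choose $g_1,g_2\in C^\infty([0,1];[0,1])$ such that
\begin{itemize}
\item $g_1$ is positive exactly on $[0,\xi)$ and equals $1$ on $[0,\xi-\delta]$;
\item $g_2$ is positive exactly on $(\xi,1]$ and equals $1$ on $[\xi+\delta,1]$.
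\end{itemize}
The target is
\begin{equation}\label{target}
y_d=K_1g_1-K_2g_2,\qquad\text{with $K_1$ and $K_2/K_1$ sufficiently large.}
\end{equation}
The constants $c,C$ may now depend on $\lambda,t,\xi,\delta,g_1,g_2$, but not on $K_1,K_2$. The required smallness of $\nu$ may depend on $K_1,K_2$.

The strictly convex functional
\[
\mathcal J(E)=\int_0^1\Big(E-|y_d|\sqrt{2E}+\frac\lambda2E'^2\Big)
\]
has a unique minimizer $\bar E$ in $\mathcal K$.

\begin{lemma}\label{l:conv}
For the target \eqref{target} and every resolved sequence, $\bar u_h\to\bar E'$ and $\bar y_h\to y_{\bar E,\xi}$ in $L^2$, and the fluxes converge uniformly to $\bar E$. Moreover, $\norm{\bar E-E^*}_\infty\to0$ as $K_1\to\infty$, uniformly in $K_2\ge K_1$.
\end{lemma}
\begin{proof}
Put $J_0=J-\frac12\norm{y_d}^2$, so that $J_0(y_{E,\xi},E')=\mathcal J(E)$. Apply Lemma \ref{l:rec} to $(1-\theta)\bar E+\theta E^*$ and let $\theta\to0$. This gives
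\begin{equation}\label{limsup}
\limsup J_0(\bar y_h,\bar u_h)\le\mathcal J(\bar E)\le\mathcal J(E^*)=C_0-K_1\mu_1-K_2\mu_2,
\end{equation}
where $\mu_i=(g_i,\sqrt{2E^*})>0$ and $C_0$ does not depend on $K_1,K_2$. Let $(E,y)$ be a limit as in Lemma \ref{l:limit}. Then $J_0(y,E')\le\mathcal J(\bar E)$, and in particular
\[
K_1(g_1,y)-K_2(g_2,y)\ge K_1\mu_1+K_2\mu_2-C_0 .
\]
By \eqref{signs}, $y\ge-\sqrt{2|\alpha|(1-x)}$. As $\xi>x^*$, this implies $-(g_2,y)\le\mu_2$. If $x_-\ge\xi$, then $(g_1,y)\le0$ and so $K_1\mu_1\le C_0$. If $x_+\le\xi$, then $(g_2,y)\ge0$ and so $K_2\mu_2\le CK_1+C_0$. Both are excluded by \eqref{target}.

Hence $x_-<\xi<x_+$, and $y_dy\le0$ outside $[x_-,x_+]$. For $\tilde E=E\chi_{[x_-,x_+]}\in\mathcal K$ we find
\[
\mathcal J(\bar E)\ge J_0(y,E')\ge\mathcal J(\tilde E)+\int_0^1(E-\tilde E)+\int_{x_-}^{x_+}(|y_dy|-y_dy).
\]
Therefore $E=\tilde E=\bar E$ and $y=y_{\bar E,\xi}$. The costs converge as well, so $\norm{\bar u_h}\to\norm{\bar E'}$ and the controls converge strongly.

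Finally, \eqref{limsup} gives $\int(g_1+g_2)(\sqrt{2E^*}-\sqrt{2\bar E})\le C_0/K_1$. The last claim follows, since $\bar E\le E^*$ and $\mathcal K$ is compact in $C[0,1]$.
\end{proof}

Write $d(a,b)=\int_a^b\sqrt{2\bar E}$. For large $K_1$, Lemma \ref{l:conv} gives
\begin{equation}\label{far}
d(0,\xi)>2t,\qquad d(\xi,1)>2t,\qquad\bar E\ge c\ \text{ on }[\delta,1-\delta].
\end{equation}
Together with Lemma \ref{l:cross} and its reflection it also gives, for small $\nu$,
\begin{equation}\label{bulk}
\bar y_h\ge c\ \text{ on }[\delta,\xi-\delta],\qquad\bar y_h\le-c\ \text{ on }[\xi+\delta,1-\delta].
\end{equation}
Furthermore, the mean of $\bar u_h$ over an interval of length $\delta/2$ is positive if the interval lies in $(0,x^*)$, and negative if it lies in $(x^*,1)$.

\subsection{The discrete control near the boundary}
\begin{lemma}\label{l:layer}
For the target \eqref{target}, small $\nu$ and $0<h\le\nu^2$,
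\[
\bar u_h=\beta\ \text{ on }[C\eps/K_1,\delta],\qquad\bar u_h=\alpha\ \text{ on }[1-\delta,1-C\eps/K_2].
\]
If $\beta=|\alpha|$, then in addition $\bar u_h\le\frac34\beta$ on $[0,c\eps/K_1]$.
\end{lemma}
\begin{proof}
We use the notation of Lemma \ref{l:opt}. Let $E$ be the flux of $y$, $\rho=\rho_y$ and
\[
\Lambda(x)=-\int_0^xr=-p(x)-x .
\]
By \eqref{kkt}, if $u_i<\beta$, then $\Lambda\le\lambda M$ somewhere on $[x_{i-1},x_{i+1}]$. If $u_i>\alpha$, then $\Lambda\ge-\lambda M-1$ somewhere on that interval.

For $x_{i+1}\le\xi$ we have $0\le f_i\le2K_1h/\nu$. Hence there is $b\in[0,\xi-\delta]$ with $r<0$ on $(0,b)$ and $r\ge0$ on $(b,\xi-\delta)$. On the first interval $|r_{i+1}|\le q_i|r_i|$, so \eqref{prod} gives
\begin{equation}\label{decay}
|r(x)|\le C|r(x')|\,\rho(x)/\rho(x')\qquad\text{for a.e. }0<x'\le x<b .
\end{equation}

\emph{Step 1: $\Lambda(2\delta)\ge cK_1$.} Test \eqref{adj} with a nonnegative $\varphi\in V_h$ that is supported in $(\delta,2\delta)$ and satisfies $|\varphi|+|\varphi'|\le C$ and $\int\varphi\ge c$. This gives $\int_\delta^{2\delta}|r|\ge cK_1$, which proves the claim if $b\ge2\delta$. In the same way $\int_{2\delta}^{3\delta}|r|\ge cK_1$. Since $u$ takes a positive value in the middle half of $(3\delta,4\delta)$, there is $x\in(3\delta,4\delta)$ with $\Lambda(x)\ge-C$. If $b<2\delta$, then $\Lambda(2\delta)=\Lambda(x)+\int_{2\delta}^x|r|\ge cK_1-C$. The claim follows for large $K_1$.

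\emph{Step 2: saturation.} Let $a$ be the first point with $\Lambda(a)=\lambda M$. Since $\Lambda$ increases strictly up to $b$ and does not increase afterwards, $a<b':=\min\{b,2\delta\}$ and $\Lambda>\lambda M$ on $(a,2\delta]$. Hence $u=\beta$ on $[a+2h,2\delta-2h]$. By \eqref{b2},
\begin{equation}\label{Elow}
E(x)\ge\beta(x-a)-C\eps\quad\text{on }[a,2\delta].
\end{equation}
Lemma \ref{l:cross} and \eqref{bulk} then give $y\ge\eps^{1/2}$ on $[a+C\eps,2\delta]$.

Let $a'=(a-\eps)^+$. For $x\in[a',2\delta]$ we have $E\ge E(x)-C\eps$ on $[x,2\delta]$. By Lemma \ref{l:cross},
\begin{equation}\label{dich}
y(x)>0\quad\text{or}\quad E(x)\le C\eps .
\end{equation}
In both cases $y(x)\ge-C\eps^{1/2}$, by \eqref{b2}. Since $\eps^{1/2}/\nu=1/\eps$, the two lower bounds for $y$ imply
\[
\rho(x)/\rho(x')\le Ce^{-(x-x')/\eps}\qquad\text{for }a'\le x'\le x\le2\delta .
\]
For a.e.\ $x'\in(a',a)$, Step 1 and \eqref{decay} now yield
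\[
cK_1\le\Lambda(b')-\Lambda(a)=\int_a^{b'}|r|\le C\eps|r(x')| .
\]
Integration in $x'$ gives $cK_1\min\{a,\eps\}\le C\eps\Lambda(a)=C\eps\lambda M$. Thus $a\le C\eps/K_1$ for large $K_1$. As $h=o(\eps)$, the first assertion follows. Steps 1 and 2 use neither $\beta\ge|\alpha|$ nor $\xi>x^*$. They therefore apply to the reflected problem, with $K_2$ in place of $K_1$, and give the second assertion.

\emph{Step 3: saturation does not start earlier.} We now know that $a'=0$, so \eqref{dich} at $x=0$ gives $E(0)\le C\eps$. By \eqref{b2}, $y^2\le C(x+\eps)$. By \eqref{Elow} and \eqref{far}, $E\ge cx-C\eps$ on $[0,\xi-\delta]$. Lemma \ref{l:cross} and \eqref{bulk} give $y\ge c\sqrt x$ on $[C\eps,\xi-\delta]$. Consequently
\begin{equation}\label{green}
c\le\rho\le C\ \text{ on }[0,\eps],\qquad\int_{x'}^{\xi-\delta}\frac{\rho(x)}{\rho(x')}\,dx\le\frac{C\nu}{\sqrt{x'}}\quad\text{for }0<x'<\xi-\delta .
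\end{equation}
Split $r=r^\circ+r^*$, where $r^\circ=r_1q_1\cdots q_{k-1}<0$ on $I_k$. The recurrence and \eqref{prod} give
\[
0\le r^*(x)\le\frac{CK_1}\nu\int_0^x\frac{\rho(x)}{\rho(x')}\,dx'\quad\text{on }(0,\xi-\delta).
\]
By \eqref{green} and Fubini's theorem, $\int_0^{\xi-\delta}r^*\le CK_1$. Since $u$ takes a negative value in $(x^*+\delta,x^*+2\delta)$, there is $x\in(x^*,\xi-\delta)$ with $\Lambda(x)\le\lambda M$. Hence
\[
c\eps|r_1|\le\int_0^x|r^\circ|=\Lambda(x)+\int_0^xr^*\le CK_1 .
\]
On $[0,\eps]$ we obtain $-r\le|r^\circ|\le CK_1/\eps$, and so $-p(x)\le CK_1x/\eps$. Thus $P_i\le\lambda\beta/6$ for $x_i\le2c\eps/K_1$, with a suitable $c$. At such a node \eqref{kkt} gives $u_i=\alpha$ or $\hat u_i\le\beta/6$. If $\alpha=-\beta$, either alternative implies $u_i\le\frac34\beta$.
\end{proof}

In particular $\bar E=E^*$ on $[0,\delta]\cup[1-\delta,1]$, so $\bar E>0$ on $(0,1)$. By Lemma \ref{l:limit}, the fluxes of the exact states $y(\bar u_h)$ also converge to $\bar E$. Every limit of these states is therefore some $y_{\bar E,\zeta}$ with $\zeta\in[0,1]$. It remains to find $\zeta$.

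\subsection{Derivation of the lower bound}
Let $R$ be the residual of $\bar y_h$ in \eqref{ric}. For a function $z$ and an interior node $x$ we define the weighted means
\[
R_1(z,x)=\frac{\int_0^xR\rho_z}{\int_0^x\rho_z},\qquad R_2(z,x)=\frac{\int_x^1R\rho_z}{\int_x^1\rho_z}.
\]

\begin{lemma}\label{l:mean}
Every resolved sequence with $h>0$ has a subsequence for which there are numbers $\kappa_1,\kappa_2$ with
\begin{equation}\label{order}
\kappa_1>\kappa_2\ \text{ if }\beta>|\alpha|,\qquad\kappa_1<\kappa_2\ \text{ if }\beta=|\alpha|,
\end{equation}
and with the following property. Let $\tilde y$ stand for $\bar y_h$ or for $y(\bar u_h)$, and suppose that $\tilde y\to y_{\bar E,\zeta}$. Put $z=\frac12(\bar y_h+\tilde y)$, and let $x$ be nodes converging to $x_\infty\in(0,1)$. Then
\begin{align*}
R_1(z,x)&=\frac{h^2}{12\eps}(\kappa_1+o(1))&&\text{if $\zeta>0$ and }x_\infty\le\max\{\xi,\zeta\},\\
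R_2(z,x)&=\frac{h^2}{12\eps}(\kappa_2+o(1))&&\text{if $\zeta<1$ and }x_\infty\ge\min\{\xi,\zeta\}.
\end{align*}
\end{lemma}
\begin{proof}
Choose the subsequence so that $\bar u_h(\eps s)$ and $-\bar u_h(1-\eps s)$ converge weakly$^*$ on bounded intervals, to $U_1$ and $U_2$. We prove the first formula with $\kappa_1=\kappa(U_1)$. The second follows by reflection, with $\kappa_2=\kappa(U_2)$.

Let $x^\circ$ be nodes converging to $\frac12\min\{\delta,\zeta,x_\infty\}$. Let $y$ be either of $\bar y_h,\tilde y$, with flux $E$. On an interval to the right of $x^\circ$, $y$ converges to $\sqrt{2\bar E}>0$. So Lemma \ref{l:cross} gives $y(x^\circ)\ge\eps^{1/2}$ for small $\nu$. By Lemma \ref{l:layer}, $E=E(0)+\beta x+O(\eps)$ on $[0,x^\circ]$. Here $E(0)\ge-C\eps$ by \eqref{b2}, and $E(0)\le C\eps$ because otherwise Lemma \ref{l:cross} would give $y(0)>0$. From \eqref{ric}, \eqref{b2} and Lemma \ref{l:cross} we conclude that the scaled state satisfies \eqref{prof} on $[0,x^\circ/\eps]$, with $L$ depending only on $\alpha,\beta$.

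Since $Y'=\frac12Y^2-\mathcal E-\mathcal R$ and $\mathcal R\to0$ uniformly, subsequences of $Y$ and $Y'$ converge locally uniformly, and each limit of $Y$ is a profile for $U_1$. By Lemma \ref{l:prof}, both scaled states converge to the same profile $Y_1$, with weight $\varrho_1$. The weights $\varrho(s)=\rho_z(\eps s)$ converge to $\varrho_1$ in $C^1_{\mathrm{loc}}$, and
\[
\varrho+|\varrho'|+|\varrho''|\le C(1+s)e^{-s}\quad\text{on }[0,x^\circ/\eps].
\]

Let $Y,\mathcal E,\mathcal R$ now belong to $\bar y_h$, and put $\Gamma=\frac12Y^2-\mathcal E$. Then $|\Gamma'|\le C(1+s)^{3/2}$, and $\Gamma'$ converges weakly$^*$ on bounded intervals to $Y_1Y_1'-U_1=Y_1''$. Consider a scaled cell $T$, of length $\eta=h/\eps\to0$ and with midpoint $s_T$. On $T$ the function $\Gamma$ is quadratic, and $\mathcal R$ is $\Gamma$ minus its mean. Therefore
\[
\int_T\mathcal R=0,\qquad\int_T\mathcal R\,(s-s_T)\,ds=\frac{\eta^2}{12}\int_T\Gamma'.
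\]
Taylor expansion of $\varrho$ about $s_T$ gives
\[
\int_T\mathcal R\varrho=\frac{\eta^2}{12}\int_T\Gamma'\varrho'+O\big(\eta^4\norm{\Gamma'}_{L^\infty(T)}\norm{\varrho''}_{L^\infty(T)}\big).
\]
The remainders add up to $O(\eta^3)$. Returning to the original variable, we find
\[
\int_0^{x^\circ}R\rho_z=\frac{h^2}{12}\Big(-\int_0^\infty Y_1Y_1''\varrho_1+o(1)\Big),\qquad
\int_0^{x^\circ}\rho_z=\eps\Big(\int_0^\infty\varrho_1+o(1)\Big).
\]
The limit of $z$ is positive near $0$ and nonnegative on $(0,x_\infty)$. Hence $\rho_z\le e^{-c'/\nu}$ on $[x^\circ,x]$ for some $c'>0$. As $\pi_hR=0$, this interval contributes only $O(h^2\nu^{-2}e^{-c'/\nu})$ to $\int R\rho_z$. The first formula follows.

Finally we apply Lemma \ref{l:prof}, with $\ell=C/K_i$ as provided by Lemma \ref{l:layer}. The corresponding moments satisfy $m_i\le C/K_i^2$, so
\[
\kappa_1=\kappa_0\beta^{4/3}+O(K_1^{-2}),\qquad\kappa_2=\kappa_0|\alpha|^{4/3}+O(K_2^{-2}).
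\]
If $\beta>|\alpha|$, this gives \eqref{order} for large $K_1$. If $\beta=|\alpha|$, the last part of Lemma \ref{l:layer} gives $m_1\ge c/K_1^2$. Then $\kappa_2-\kappa_1\ge cK_1^{-2}-CK_2^{-2}$, which is positive for large $K_2/K_1$.
\end{proof}

\begin{theorem}\label{t:shock}
Let $\beta\ge|\alpha|$, $0<t<\gamma$, and let $y_d$ be the target \eqref{target}. Suppose that $\nu\to0$, $0<h\le\nu^2$ and $\nu\log(1/h)\to\tau\in[0,t]$. Then $y(\bar u_h)\to y_{\bar E,\zeta}$ in $L^2$, where $\zeta\ne\xi$ is determined by
\[
\int_\zeta^1\sqrt{2\bar E}=2\tau\quad\text{if }\beta>|\alpha|,\qquad\int_0^\zeta\sqrt{2\bar E}=2\tau\quad\text{if }\beta=|\alpha| .
\]
\end{theorem}
\begin{proof}
It suffices to identify $\zeta$ along a subsequence for which Lemma \ref{l:mean} holds and $y(\bar u_h)\to y_{\bar E,\zeta}$. Put
\[
\zeta_-=\min\{\xi,\zeta\},\qquad\zeta_+=\max\{\xi,\zeta\},\qquad d_*=\min\{d(0,\zeta_-),d(\zeta_+,1)\}.
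\]
In view of \eqref{far} and \eqref{order}, we have to prove
\begin{equation}\label{goal}
d_*=2\tau,\qquad\sign(\zeta-\xi)=\sign(\kappa_1-\kappa_2).
\end{equation}

Let $w=\bar y_h-y(\bar u_h)$ and $z=\frac12(\bar y_h+y(\bar u_h))$. If $\zeta=\xi$, choose nodes $x\to\xi$. Otherwise $w\to2\sqrt{2\bar E}\,\sign(\xi-\zeta)$ in $L^2(\zeta_-,\zeta_+)$, and $w$ varies by $O(h/\nu)$ on a cell. After passing to a subsequence, we can then choose nodes $x$ converging to a point of $(\zeta_-,\zeta_+)$ such that $w(x)\sign(\xi-\zeta)$ is bounded below by a positive number.

The two fluxes differ by a constant $e$, so \eqref{ric} gives $-\nu(w\rho_z)'=(R+e)\rho_z$. Let $\omega_1=\nu\rho_z(x)/\int_0^x\rho_z$ and $\omega_2=\nu\rho_z(x)/\int_x^1\rho_z$. Integration over $(0,x)$ and $(x,1)$ yields
\begin{equation}\label{two}
R_1(z,x)+e=-\omega_1w(x),\qquad R_2(z,x)+e=\omega_2w(x),
\end{equation}
and hence
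\begin{equation}\label{key}
R_1(z,x)-R_2(z,x)=-(\omega_1+\omega_2)\,w(x).
\end{equation}
The limit of $z$ equals $\sqrt{2\bar E}$ on $(0,\zeta_-)$, zero on $(\zeta_-,\zeta_+)$ and $-\sqrt{2\bar E}$ on $(\zeta_+,1)$. Since $\nu\log\rho_z$ converges uniformly,
\[
\nu\log\omega_1\to-d(0,\zeta_-),\qquad\nu\log\omega_2\to-d(\zeta_+,1),\qquad\nu\log(\omega_1+\omega_2)\to-d_* .
\]

Suppose first that $0<\zeta<1$. By Lemma \ref{l:mean}, the left side of \eqref{key} is $\frac{h^2}{12\eps}(\kappa_1-\kappa_2+o(1))$, so its modulus is $e^{-(2\tau+o(1))/\nu}$. Since $w$ is bounded, $d_*\le2\tau\le2t$. By \eqref{far} this excludes $\zeta=\xi$. Thus $w(x)$ stays away from zero, and \eqref{key} gives both parts of \eqref{goal}.

Suppose next that $\zeta=0$, so that $d_*=0$ and $w(x)$ is positive and stays away from zero. The left side of \eqref{key} is $O(h/\nu)$, which forces $\tau=0$. Then $\omega_2=o(h^2/\eps)$, and \eqref{two} and Lemma \ref{l:mean} give $e=-\frac{h^2}{12\eps}(\kappa_2+o(1))$. Since $\bar y_h=z+w/2$, we also have
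\[
-\nu(w\rho_{\bar y_h})'=(R+e+\tfrac12w^2)\rho_{\bar y_h}.
\]
Integration over $(0,x)$ shows that $R_1(\bar y_h,x)+e<0$. Lemma \ref{l:mean} with $\tilde y=\bar y_h$ now gives $\kappa_1\le\kappa_2$. As $\kappa_1\ne\kappa_2$, \eqref{goal} holds again. The case $\zeta=1$ is the reflection of this one.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $\alpha<0<\beta$, $\lambda>0$ and $0<t<\gamma$, with $\gamma$ given by \eqref{gamma}. There are a target $y_d\in C^\infty[0,1]$ and numbers $c_0,\nu_0>0$ such that all global solutions of $\mathbf{(P)}$ and $\mathbf{(P_h)}$ have the following properties.
\begin{enumerate}
\item[(i)] As $\nu\to0$, uniformly in $0<h\le\nu^2$,
\[
\norm{\bar u_h-\bar u}+\norm{\bar y_h-\bar y}+|j_h(\bar u_h)-j(\bar u)|\to0 .
\]
\item[(ii)] If $\nu\le\nu_0$ and $e^{-t/\nu}\le h\le\nu^2$, then
\[
j(\bar u_h)-\min_{U_{ad}}j\ge c_0,\qquad\norm{y(\bar u_h)-y_h(\bar u_h)}\ge c_0 .
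\]
\item[(iii)] If $\alpha+\beta\ne0$, $\nu\to0$, $0<h\le\nu^2$ and $\nu\log h\to0$, then eventually $j(\bar u_h)>j(0)$.
\end{enumerate}
In particular, Theorems \ref{t:state} and \ref{t:upper} are false for every $t<\gamma$.
\end{theorem}
\begin{proof}
We may assume $\beta\ge|\alpha|$, and we take the target \eqref{target}. Part (i) is Lemma \ref{l:conv}, applied to $(\nu,h)$ and to $(\nu,0)$.

Every sequence with $\nu\to0$ and $e^{-t/\nu}\le h\le\nu^2$ has a subsequence to which Theorem \ref{t:shock} applies. Along it,
\[
j(\bar u_h)-j(\bar u)\to2\int_{\zeta_-}^{\zeta_+}|y_d|\sqrt{2\bar E}>0,\qquad
\norm{y(\bar u_h)-\bar y_h}^2\to8\int_{\zeta_-}^{\zeta_+}\bar E>0 .
\]
So neither quantity can tend to zero along any such sequence, which proves (ii).

In (iii), Theorem \ref{t:shock} gives $y(\bar u_h)\to\sqrt{2\bar E}$. Since $j(0)=\frac12\norm{y_d}^2$ and $\bar E$ is close to $E^*$,
\[
\lim\big(j(\bar u_h)-j(0)\big)\ge-(y_d,\sqrt{2\bar E})\ge\tfrac12K_2\mu_2-K_1\mu_1>0 .
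\]
For the last assertion, apply (ii) with some $t'\in(t,\gamma)$ and $h=1/\lfloor e^{t'/\nu}\rfloor$. Then $h^2e^{2t/\nu}\to0$, while both errors stay above $c_0$.
\end{proof}

\begin{remark}
For the bounds $|u|\le M$ we have $\gamma=\sqrt M/6$. The smallness condition of \cite{mer} covers all admissible controls when $M<\nu^2$. Now fix $M$ and let $\nu\to0$. Under the condition
\[
M\le\theta\,\nu^2\log^2h,
\]
the state error and the excess cost $j(\bar u_h)-\min j$ tend to zero for every target if $\theta<36$. If $\theta>36$, there is a smooth target and a sequence of such meshes for which neither tends to zero.
\end{remark}

\begin{remark}
Theorem \ref{t:main} does not contradict estimates for $h\to0$ at fixed viscosity. It is a worst-case statement over targets, and the target \eqref{target} is large. We make no claim about the borderline $t=\gamma$, nonuniform meshes, meshes with $h>\nu^2$, or controls acting on a proper subinterval.
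\end{remark}

\end{document}
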